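# Coverage-Adaptive Tree Search: Near-Optimal Sample Complexity for Planning with Random Action Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in stochastic MDPs with arbitrary state and action spaces. The planner draws candidate actions from a proposal policy $\pi_0$ and can restart a simulator from any state it has seen. We assume a horizon $H$, nonnegative rewards with second moment at most one, and values at most one. No smoothness is assumed. We give a planner with a single parameter $n$ that makes at most $n[c(1+\ln n/H)]^{6H}$ simulator calls per decision. Simultaneously for every policy $\pi$, its expected return is at least

$$V^\pi-3\sqrt{\frac{1+\chi^2(P^\pi\,\|\,P^{\pi_0})}{n}},$$

where $P^\pi$ is the law of a trajectory under $\pi$. For fixed $H$, and up to logarithms, competing with an entire $\chi^2$ ball of policies therefore costs what importance sampling needs to evaluate one of them. For fixed $H\ge2$ we also determine the minimax cost under every tail bound on the trajectory likelihood ratio, up to logarithms and a constant factor in the accuracy. For Hölder action values and a suitable proposal, the planner adapts to unknown, state-dependent intrinsic dimensions, with no dependence on the ambient dimension.

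## 1 Introduction

Tree search over continuous actions can examine only a few actions at each node. In practice these are drawn from a uniform law, a Gaussian or a learned policy (Couëtoux et al., 2011; Hubert et al., 2021). The theory mostly concerns nets fine enough to cover the action space, whose size is exponential in the dimension $d$.

The paper *Dimension-Adaptive MCTS* (cited as DA-MCTS) shows this gap clearly. It analyses $\varepsilon$-nets under a Hölder condition on $Q^\star$, relies on capped random nets to be practical, and reports results for $d=17$ with 1000 simulations per decision. No covering bound is informative at that budget. This raises a basic question: **what can random nets guarantee in a stochastic environment, and what quantity takes the place of the dimension?**

With deterministic dynamics and exact rewards, the answer is classical. A set of good trajectories with probability $1/C$ under the proposal is found after about $C$ rollouts. Stochastic dynamics cause two difficulties. First, a good rollout may be luck, so values must be averaged over successors at every depth, and nested averaging multiplies the cost. Multilevel Monte Carlo avoids this when successive estimates converge to a target. Here they need not, because a wider search can uncover a much better action at any time. Second, the decisions that need a wide net are unknown and depend on the noise.

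We introduce Coverage-Adaptive Tree Search (CATS), which has two components:

1. Random nets of all dyadic sizes, with each action's budget inversely proportional to the size of its net.
2. A one-sided multilevel backup, which adds up the improvements found by wider searches and needs no convergence assumption.

Write $C^\pi=1+\chi^2(P^\pi\|P^{\pi_0})$. Our results, all under Assumption 1 below, are as follows.

1. **An oracle inequality (Theorem 1).** CATS loses at most $3\sqrt{C^\pi/n}$ against every policy $\pi$. The bound contains no dimension, state count, function class or measure of policy complexity. The number of calls exceeds $n$ by a factor that is polylogarithmic for fixed $H$, is $n^{o(1)}$ when $\ln n/H\to\infty$, and is exponential in $H$ in general.
2. **Matching lower bounds (Theorems 2 and 3).** For fixed $H\ge2$, CATS is minimax optimal for every tail bound on the likelihood ratio, up to logarithms and a constant factor in the accuracy. This yields the rates for $\chi^2$ and Rényi balls, and the order of the log-cost for KL balls.
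3. **Adaptation to dimension (Corollary 2).** Suppose the action values are $\beta$-Hölder and depend on at most $D$ unknown directions in total along each trajectory. For fixed $H$ and the proposals of Section 6.1, $\tilde O(\varepsilon^{-2-D/\beta})$ calls suffice for every $d$.

## 2 Related Work

### 2.1 Tree Search with Sampled Actions

Auger et al. (2013) prove polynomial convergence of double progressive widening when near-optimal actions have enough proposal mass at every state. Their rates deteriorate with depth. Mao et al. (2020) and Dam (2025) use hierarchical partitions under smoothness assumptions. Hubert et al. (2021) sample actions from a learned policy and justify the method as the number of samples tends to infinity.

The closest predecessor of Theorem 1 is Levin tree search (Levin, 1973; Orseau et al., 2018). In a deterministic problem it reaches a goal after a number of expansions bounded by the goal's depth divided by its proposal probability. Our theorem is a counterpart for stochastic dynamics and noisy rewards. The idea of dyadic nets with inversely proportional budgets comes from bandit methods such as Hyperband (Li et al., 2018) and StroquOOL (Bartlett et al., 2019).

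### 2.2 Backups at Chance Nodes

Sparse sampling (Kearns et al., 2002) and TrailBlazer (Grill et al., 2016) handle arbitrary state spaces with finitely many actions. Multilevel Monte Carlo (Giles, 2008) has been applied to nested expectations (Syed and Wang, 2023) and to Bellman equations with finitely many actions (Beck et al., 2025; Belomestny, 2026). Meunier et al. (2025) treat general action spaces with entropy regularization at a fixed temperature.

These methods estimate a specified value function. Our backup has no such target and instead certifies the value of a plan. Its averaging step is the logarithmic estimator of Catoni (2012), in the one-sided form used by Sakhi et al. (2024).

### 2.3 Sample Complexity in Terms of Coverage

Guarantees against every well-covered policy are familiar in offline reinforcement learning, where they use a finite state space or a function class (Rashidinejad et al., 2021). Huang et al. (2025) give $\chi^2$ guarantees for one-step selection among sampled responses. Tails of the likelihood ratio govern importance sampling (Chatterjee and Diaconis, 2018) and rejection sampling (Block and Polyanskiy, 2023). Chen et al. (2025) call such a tail a coverage profile. We know of no earlier $\chi^2$ oracle inequality for multistep stochastic planning without structural assumptions.

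## 3 Setting

States and actions lie in standard Borel spaces. An episode starts at $s_0$ and lasts $H$ steps. A call to the simulator at $(s,a)$ returns an independent sample $(R,s')$ of the reward and successor. The planner may call it at any state it has seen, and may sample from $\pi_0(\cdot\mid s)$.

Policies may depend on past states and actions. To keep Markov notation, we let each state record its history, including the time. We write $V^\pi$ and $Q^\pi$ for expected remaining returns and put $r(s,a)=\mathbb E[R\mid s,a]$. A discount factor can be absorbed into the rewards.

**Assumption 1 (Normalization).** *For all $(s,a)$ and all policies $\pi$, we have $R\ge0$, $\mathbb E[R^2\mid s,a]\le1$ and $Q^\pi(s,a)\le1$.*

### 3.1 Plans

A *plan* is a randomized rule for acting until the episode ends. It may keep a memory and call the simulator before each decision. Its *value* is its expected return when executed with fresh randomness. A planner's cost is the largest number of calls it makes for one decision.

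### 3.2 Coverage

We compare the planner with policies $\pi$ that have a density $\ell(s,a)$ with respect to $\pi_0(\cdot\mid s)$. Any policy with finite $\chi^2$ divergence has this form after a change on a null set of states. Let $\Lambda=\prod_{t=1}^H\ell_t$ be the product of these densities along a trajectory, and set

$$C^\pi=\mathbb E^\pi\Lambda=\mathbb E^{\pi_0}\Lambda^2=1+\chi^2(P^\pi\|P^{\pi_0}).$$

The same quantity for the remainder of an episode satisfies

$$C^\pi(s,a)=\mathbb E\,C^\pi(s'),\qquad C^\pi(s)=\int \ell(s,a)^2\,C^\pi(s,a)\,\pi_0(da\mid s).\tag{1}$$

It equals one at terminal states and is always at least one. For returns in $[0,1]$, importance sampling from $n$ rollouts of $\pi_0$ estimates $V^\pi$ with root mean square error at most $\sqrt{C^\pi/n}$.

As an example, suppose one decision matters, it occurs at a random time, and its good actions have proposal mass $1/t$. The policy that departs from $\pi_0$ only at that decision has $C^\pi=t$. A full tree of fixed width would need width about $t$ at every depth, and hence $t^H$ leaves.

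## 4 Coverage-Adaptive Tree Search

### 4.1 Algorithm Overview

CATS alternates between NODE, which handles a state, and EDGE, which handles a state-action pair. Each takes a precision $n>0$ and a tolerance $\delta\in(0,1]$. Each returns a *score* in $[0,1]$ together with a plan. The score is meant to be a lower estimate of that plan's value.

### 4.2 Action Space Sampling

NODE draws nets of sizes $1,2,4,\dots$ from the proposal. An action in the net of size $2^i$ is examined at precision proportional to $n2^{-i}$. Small nets leave most of the budget for later decisions, while large nets spend it on the current one. NODE returns the best score found.

### 4.3 One-Sided Multilevel Backup

Fix $n$ and a scale $\eta\in(0,1]$. A *ladder* at a state $s'$ consists of independent runs

$$\mathrm{NODE}(s',\,n2^{-k},\,\eta2^{-k-1}),\qquad k=0,1,\dots,$$

with scores $F_k$. Runs with $n2^{-k}\le1$ cost nothing and score zero. Put

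$$Y_k=\max_{k'\ge k}F_{k'},\qquad D_k=Y_k-Y_{k+1}\ge0.$$

Thus $D_k$ is the improvement due to rung $k$, and $\sum_kD_k=Y_0$. Computing $D_k$ requires only the rungs $k'\ge k$.

The plan $\mathrm{PLAN}(a,n,\eta)$ plays $a$, runs a ladder at the resulting state, and follows the plan of the best rung. To estimate its value from below, we combine nonnegative samples using

$$\psi_\eta(z_1,\dots,z_m)=\eta\sum_{l=1}^m\ln\Big(1+\frac{z_l}{m\eta}\Big).$$

This is close to the sample mean when the samples are small, and it damps large ones.

### 4.4 Complete Algorithm

All calls below use fresh randomness.

```
NODE(s, n, δ)
 1: if s is terminal or n ≤ 1: return (0, "follow π0")
 2: for each i ≥ 0 with n_i := 32·n·2^(-i) > 1:
 3:     draw 2^i actions from π0(·|s)
 4:     run EDGE(s, a, n_i, δ·4^(-i-1)) on each of them
 5: return the output with the largest score

EDGE(s, a, n, δ)                                   [called with n > 1]
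 6: for each j ≥ 0 with η_j := 2^j·δ/32 in [(1024n)^(-1/2), 1]:
 7:     G_j ← median of 4j+1 runs of BACKUP(s, a, 1024n, η_j)
 8: j* ← argmax_j G_j
 9: return (G_j* clipped to [0,1], PLAN(a, 1024n, η_j*))

BACKUP(s, a, n, η)
10: draw ⌈η^(-2)⌉ rewards at (s,a);  S ← ψ_η(these rewards)
11: for each k ≥ 0 with n·2^(-k) > 1:
12:     draw m_k := 2^(k+3)·(k+1)^2 successors of (s,a)
13:     compute D_k at each, from the rungs k' ≥ k of its own ladder
14:     S ← S + ψ_η(these m_k values)
15: return S − 4η
```

**Algorithm 1.** CATS with parameter $n\ge1$ runs $\mathrm{NODE}(s_0,n,n^{-1/2})$ and executes the returned plan.

The loop in line 6 is nonempty, because $\eta_0\le1/32$ and the interval contains $[1/32,1]$.

## 5 Theoretical Analysis

Assumption 1 is in force throughout. Proofs are in the appendix.

### 5.1 Certifiers

Let $x$ be a state or a state-action pair, with the convention $V^\pi(s,a)=Q^\pi(s,a)$.

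**Definition 1 (Certifier).** *A procedure is a certifier at $x$ if, for every input $(n,\delta)$ on which it is defined, its score $F$ and the value $W$ of its plan satisfy*

$$\mathbb E(F-W)_+\le\delta,\tag{2}$$

$$\mathbb E\big(V^\pi(x)-F\big)_+^2\le\frac{C^\pi(x)}{n}+\delta^2\quad\text{for every }\pi.\tag{3}$$

Condition (2) limits how much the score overstates the plan. Condition (3) limits how far it falls below a comparator. A score may exceed the comparator's value by any amount.

### 5.2 Convergence Analysis

**Lemma 1 (Backup).** *Suppose NODE is a certifier at the successors of $(s,a)$. Let $\eta\le1$ and $n\eta^2\ge1$. Let $G$ be the output of $\mathrm{BACKUP}(s,a,n,\eta)$ and $W$ the value of $\mathrm{PLAN}(a,n,\eta)$. Then:*

1. *$\mathbb P(G>W+u\eta)\le e^{-u}/8$ for all $u\ge0$;*
2. *$\mathbb P(G<Q^\pi(s,a)-11\eta)\le1/8$ for each $\pi$ with $C^\pi(s,a)\le n\eta^2$.*

**Lemma 2 (Chance nodes).** *If NODE is a certifier at the successors of $(s,a)$, then EDGE is a certifier at $(s,a)$.*

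**Lemma 3 (Decision nodes).** *If EDGE is a certifier at $(s,a)$ for every $a$, then NODE is a certifier at $s$.*

The last two lemmas follow the two recursions in (1).

### 5.3 Sample Complexity Analysis

**Theorem 1 (Oracle inequality).** *There is an absolute constant $c$ such that CATS with parameter $n\ge1$ makes at most*

$$N=n\Big[c\Big(1+\frac{\ln n}{H}\Big)\Big]^{6H}$$

*simulator calls per decision. The value $W$ of its plan satisfies*

$$\mathbb E\big(V^\pi(s_0)-W\big)_+\le3\sqrt{C^\pi/n}\qquad\text{for every }\pi.$$

*In particular, its expected return is at least $\sup_\pi\{V^\pi(s_0)-3\sqrt{C^\pi/n}\}$.*

The first action $\hat a$ satisfies $Q^\star(s_0,\hat a)\ge W$, so the theorem also bounds the loss from the root decision.

The next result shows that the average $\mathbb E^\pi\Lambda$ is the right measure of difficulty, even when large ratios are rare.

**Theorem 2 (Lower bound).** *Let $H\ge2$, $t\ge2$ and $0<16\varepsilon\le m\le1$. There is a family of MDPs with action space $[0,1)$ and uniform proposal such that:*

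1. *each has an optimal policy with $\Lambda=t$ with probability $m$ and $\Lambda=2$ otherwise;*
2. *any planner making fewer than $mt/(384\varepsilon^2)$ calls for its first decision loses more than $\varepsilon$ in expectation on one of them.*

*This holds even if the planner knows the transitions and may query arbitrary states and actions.*

We can now treat any tail condition. Let $\phi:[2,\infty)\to[0,1]$ be nonincreasing and tend to zero. Let $\Pi_\phi$ be the set of policies with $\mathbb P^\pi(\Lambda>t)\le\phi(t)$ for all $t\ge2$. Let $N_\phi(\varepsilon)$ be the least number of calls per decision that guarantees expected return at least $\sup_{\pi\in\Pi_\phi}V^\pi(s_0)-\varepsilon$, for every MDP of horizon $H$ and every proposal. Define

$$M_\phi(\varepsilon)=\sup\big(\{1\}\cup\{t\phi(t):t\ge2,\ \phi(t)\ge\varepsilon\}\big).$$

**Theorem 3 (Minimax cost of every coverage profile).** *For $H\ge2$ and $\varepsilon\le1/16$,*

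$$\frac{M_\phi(16\varepsilon)}{384\,\varepsilon^2}\ \le\ N_\phi(\varepsilon)\ \le\ c_H\,\frac{M_\phi(\varepsilon/4)}{\varepsilon^2}\,\ln^{6H+1}\frac{M_\phi(\varepsilon/4)}{\varepsilon},$$

*where $c_H$ depends only on $H$. CATS attains the upper bound with a suitable $n$.*

**Corollary 1 (Divergence balls).** *Fix $H\ge2$, and let $C\ge4$, $k\ge2$ and $\varepsilon$ be small. The minimax costs of competing to within $\varepsilon$ are given below. Constants, and the threshold on $\varepsilon$, may depend on $H$ and $\alpha$.*

| Comparators | Calls per decision |
|---|---|
| $\mathbb E^\pi\Lambda\le C$, or $\Lambda\le C$ almost surely | $\tilde\Theta(C\varepsilon^{-2})$ |
| $\mathbb E^\pi\Lambda^{\alpha-1}\le C^{\alpha-1}$, with $1<\alpha<2$ | $\tilde\Theta(C\varepsilon^{-\alpha/(\alpha-1)})$ |
| $\mathrm{KL}(P^\pi\Vert P^{\pi_0})\le k$ | $\exp(\Theta(k/\varepsilon))$ |

## 6 Consequences for Continuous Control

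### 6.1 Adaptation to Intrinsic Dimension

Assume that $Q^\star$ and $V^\star$ are measurable and satisfy the Bellman equations. Assume also that $Q^\star(s,\cdot)$ is $\beta$-Hölder with constant $L$ in the Euclidean norm, where $0<\beta\le1$. We consider two models.

* **(A) Relevant coordinates.** Actions lie in $[0,1]^d$ and $\pi_0$ is uniform. The function $Q^\star(s,\cdot)$ depends on $k(s)$ coordinates.
* **(B) Relevant subspaces.** Actions lie in $\mathbb R^d$ and $\pi_0(\cdot\mid s)=\mathcal N(\mu(s),\sigma^2I)$. The function $Q^\star(s,\cdot)$ depends only on the orthogonal projection onto a subspace of dimension $k(s)$. It has a maximizer within distance $\rho\sigma$ of $\mu(s)$.

The relevant coordinates or subspace may change arbitrarily from state to state.

**Corollary 2 (Dimension adaptation).** *In either model, suppose the dimensions $k(s)$ sum to at most $D\ge1$ along every trajectory. Then CATS is $\varepsilon$-optimal in expectation with $\tilde O(\varepsilon^{-2-D/\beta})$ calls per decision. The hidden factors depend on $H,D,\beta,L$, and on $\sigma,\rho$ in model (B), but not on $d$. In model (A), the exponent is optimal for every integer $D\le Hd$.*

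The planner receives only $n$ and is told nothing about the smoothness or the relevant directions. That random sampling benefits from low intrinsic dimension is known for one-step optimization (Bergstra and Bengio, 2012; Wang et al., 2016).

**Remark 1.** Theorem 4 of DA-MCTS states the exponent $2+d/\beta$ for Hölder $Q^\star$. The lower bound in Corollary 2, with $D=Hd$, shows that this cannot hold under the Hölder assumption alone when $H\ge2$. A discount factor only rescales the hard instances.

### 6.2 Discounted Problems

**Corollary 3.** *Fix $\gamma\in(0,1)$ and $\kappa\ge1$. Consider an infinite-horizon MDP with rewards in $[0,1]$ and returns normalized by $1-\gamma$. A number of calls per decision polynomial in $1/\varepsilon$ suffices to compete to within $\varepsilon$ with all policies satisfying $\int\ell(s,a)^2\pi_0(da\mid s)\le\kappa$ at every state. The polynomial depends only on $\gamma$ and $\kappa$.*

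### 6.3 Discussion

These results identify what a good proposal saves. Reducing the trajectory coverage $C^\pi$ of a near-optimal policy by some factor reduces the cost bound by essentially that factor. The reduction may come from prior knowledge, from low intrinsic dimension, or from difficult states being rare.

The lower bounds are worst-case statements, and particular MDPs can be much easier. The constant $c$ is large, and we report no experiments.

## 7 Conclusion and Future Work

At a fixed horizon, the minimax cost of planning with random nets is governed by how well the proposal covers the comparator's trajectories. For $\chi^2$ balls it matches the cost of importance sampling up to logarithms, although the policy is unknown and the dynamics are stochastic.

We do not determine how much of the horizon factor in Theorem 1 is necessary. It is the dominant term when $\ln(C^\pi/\varepsilon)$ is small compared with $H$. Another question is whether the same guarantee can be combined with adaptive elimination of poor actions.

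## References

- Auger, Couëtoux and Teytaud (2013). Continuous upper confidence trees with polynomial exploration – consistency. *ECML PKDD*.
- Bartlett, Gabillon and Valko (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*.
- Beck, Jentzen, Kleinberg and Kruse (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Appl. Math. Optim.*
- Belomestny (2026). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
- Bergstra and Bengio (2012). Random search for hyper-parameter optimization. *JMLR*.
- Block and Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré*.
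- Chatterjee and Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Chen et al. (2025). The coverage principle: how pre-training enables post-training. Preprint.
- Couëtoux et al. (2011). Continuous upper confidence trees. *LION*.
- DA-MCTS. Dimension-adaptive MCTS: optimal sample complexity for continuous action planning.
- Dam (2025). Power mean estimation in stochastic continuous Monte-Carlo tree search. *ICML*.
- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Grill, Valko and Munos (2016). Blazing the trails before beating the path. *NeurIPS*.
- Huang et al. (2025). Is best-of-N the best of them? *ICML*.
- Hubert et al. (2021). Learning and planning in complex action spaces. *ICML*.
- Kearns, Mansour and Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*
- Levin (1973). Universal sequential search problems. *Probl. Inf. Transm.*
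- Li et al. (2018). Hyperband. *JMLR*.
- Mao et al. (2020). POLY-HOOT. *NeurIPS*.
- Meunier, Reisinger and Zhang (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. Preprint.
- Orseau, Lelis, Lattimore and Weber (2018). Single-agent policy tree search with guarantees. *NeurIPS*.
- Rashidinejad et al. (2021). Bridging offline reinforcement learning and imitation learning. *NeurIPS*.
- Sakhi, Aouali, Alquier and Chopin (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- Syed and Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Wang et al. (2016). Bayesian optimization in a billion dimensions via random embeddings. *JAIR*.

## A Proof of the Upper Bound

The output in line 1 satisfies (2), because values are nonnegative. It satisfies (3), because either the state is terminal or $V^\pi\le1\le C^\pi/n$.

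We repeatedly use one observation. If we select the largest of several scores $F_i$, whose plans have values $W_i$, then the selected pair satisfies

$$(F-W)_+\le\sum_i(F_i-W_i)_+.\tag{4}$$

### A.1 Proof of Lemma 1

Let $Z_1,\dots,Z_m$ be independent copies of $Z\ge0$. Let $X$ be any random variable, defined jointly with $Z$, such that $0\le X\le Z$. Then

$$\mathbb E\,e^{\psi_\eta/\eta}=\Big(1+\frac{\mathbb EZ}{m\eta}\Big)^m\le e^{\mathbb EZ/\eta}.\tag{5}$$

Since $1/(1+y)\le1-y+y^2$ for $y\ge0$, we also have

$$\mathbb E\,e^{-\psi_\eta/\eta}\le\Big(\mathbb E\frac1{1+X/(m\eta)}\Big)^m\le\exp\Big(-\frac{\mathbb EX}{\eta}+\frac{\mathbb EX^2}{m\eta^2}\Big).\tag{6}$$

The groups of samples in BACKUP are independent. Expectations of ladder variables below include the draw of the successor $s'$.

**Part 1.** The tolerances of the rungs sum to $\eta$. By (2) and (4), $r(s,a)+\mathbb EY_0\le W+\eta$. Multiplying (5) over the groups and using $\sum_kD_k=Y_0$ gives

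$$\mathbb Ee^{S/\eta}\le e^{(r(s,a)+\mathbb EY_0)/\eta}\le e^{W/\eta+1}.$$

As $G=S-4\eta$, Markov's inequality gives $\mathbb P(G>W+u\eta)\le e^{-3-u}\le e^{-u}/8$.

**Part 2.** Put $V'=V^\pi(s')$ and

$$X_k=\min(Y_k,V')-\min(Y_{k+1},V').$$

These variables appear only in the analysis. They satisfy $0\le X_k\le D_k$ and $X_k\le(V'-F_{k+1})_+$. Apply (3) at $s'$ and average using (1):

$$\mathbb EX_k^2\le\frac{2^{k+1}C^\pi(s,a)}{n}+\eta^2\le2^{k+2}\eta^2.$$

Therefore

$$\sum_k\frac{\mathbb EX_k^2}{m_k\eta^2}\le\frac12\sum_{k\ge0}\frac1{(k+1)^2}<1.$$

The $X_k$ telescope to $\min(Y_0,V')$, which is at least $V'-(V'-F_0)_+$. By (3) and Jensen's inequality,

$$\sum_k\mathbb EX_k\ge\mathbb EV'-\sqrt{C^\pi(s,a)/n+\eta^2}\ge\mathbb EV'-2\eta.$$

For the reward group take $X=R$. Its quadratic term in (6) is at most one. Multiplying (6) over the groups gives

$$\mathbb Ee^{-S/\eta}\le e^{-Q^\pi(s,a)/\eta+4}.$$

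Hence $\mathbb P(S<Q^\pi(s,a)-7\eta)\le e^{-3}\le1/8$. Subtracting $4\eta$ proves the claim. ∎

### A.2 Proof of Lemma 2

Suppose each of $4j+1$ independent variables falls beyond a given threshold with probability $p\le1/8$. Their median does so with probability at most

$$\binom{4j+1}{2j+1}p^{2j+1}\le16^jp^{2j+1}\le4^{-j}p.\tag{7}$$

All runs at scale $\eta_j$ refer to the same plan, whose value we call $W_j$. Part 1 of Lemma 1 and (7) give

$$\mathbb E(G_j-W_j)_+\le\eta_j4^{-j}/8=\delta2^{-j}/256.$$

Summing over $j$ and using (4) proves (2). Clipping does no harm, since $W_j\ge0$.

For (3), write $Q=Q^\pi(s,a)$ and $C=C^\pi(s,a)$, and assume $C<\infty$. Let $j_0\ge0$ be the least index with $1024\,n\eta_{j_0}^2\ge C$. By minimality,

$$\eta_{j_0}^2\le\frac4{1024}\Big(\frac Cn+\delta^2\Big).$$

Call an index $j\ge j_0$ *successful* if $\eta_j>1$ or $G_j\ge Q-11\eta_j$. When $\eta_j\le1$, the index is used in line 6, because $C\ge1$. A successful index implies $Q-F\le11\eta_j$, because $0\le Q\le1$.

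By part 2 of Lemma 1 and (7), the indices fail independently, each with probability at most $1/8$. So the first success occurs at $j_0+i$ with probability at most $8^{-i}$. It follows that

$$\mathbb E(Q-F)_+^2\le121\,\eta_{j_0}^2\sum_{i\ge0}4^i8^{-i}=242\,\eta_{j_0}^2\le\frac Cn+\delta^2.\qquad∎$$

### A.3 Proof of Lemma 3

We may assume $n>1$. The tolerances of all EDGE calls sum to at most $\sum_i2^i\delta4^{-i-1}\le\delta$. So (4) gives (2).

For (3), write $V=V^\pi(s)$, $C=C^\pi(s)$, $Q(a)=Q^\pi(s,a)$ and $C(a)=C^\pi(s,a)$, and assume $C<\infty$. Fix $u>0$ with $V-u-\delta/2>0$. For every $i\ge0$ define

$$A_i=\big\{a:\ Q(a)-2\sqrt{C(a)/n_i}\ge V-u\big\},\qquad Z=\sum_{i\ge0}2^i\,\pi_0(A_i\mid s).$$

The sets $A_i$ decrease with $i$. They are empty when $n_i\le1$, because $Q(a)\le1\le C(a)$.

*A large $Z$ makes success likely.* Suppose an action in net $i$ lies in $A_i$. Its tolerance is at most $\delta/4$. By (3) and Markov's inequality, its score is at least $V-u-\delta/2$ with probability at least $3/4$. The draws and their EDGE calls are independent, so

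$$\mathbb P(F<V-u-\delta/2)\le e^{-3Z/4}.\tag{8}$$

*Coverage forces $Z$ to be large.* Let $i(a)$ be the least index with $a\notin A_{i(a)}$. Then

$$\int2^{i(a)}\pi_0(da\mid s)=1+Z,\qquad Q(a)-V+u\le\sqrt{\frac{C(a)\,2^{i(a)}}{8n}}.$$

Integrate the inequality against $\ell(s,a)\pi_0(da\mid s)$. The left side becomes $u$. By Cauchy–Schwarz and (1),

$$u\le\frac1{\sqrt{8n}}\Big(\int\ell^2C(a)\,d\pi_0\Big)^{1/2}\Big(\int2^{i(a)}d\pi_0\Big)^{1/2}=\sqrt{\frac{C(1+Z)}{8n}}.$$

Substituting in (8) gives

$$\mathbb P(V-F-\delta/2>u)\le e^{3/4}\exp(-6nu^2/C).$$

This also holds when $V-u-\delta/2\le0$, since $F\ge0$. Integrating the tail,

$$\mathbb E(V-F-\delta/2)_+^2\le\frac{e^{3/4}C}{6n}\le\frac C{2n}.$$

Finally, $(y+z)^2\le2y^2+2z^2$ gives $\mathbb E(V-F)_+^2\le C/n+\delta^2/2$. ∎

### A.4 Proof of Theorem 1

**Accuracy.** By Lemmas 2 and 3 and induction on the number of remaining steps, NODE is a certifier at every state. With $\delta=n^{-1/2}$ and $C^\pi\ge1$,

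$$\mathbb E(V^\pi(s_0)-W)_+\le\mathbb E(V^\pi(s_0)-F)_++\mathbb E(F-W)_+\le(\sqrt2+1)\sqrt{C^\pi/n}.$$

**Cost.** Fix $\theta\in(0,1]$, which is used only in the analysis. We claim that, with $h$ steps remaining, NODE makes at most

$$B_h\,n^{1+3\theta}\delta^{-\theta}\ \text{ calls},\qquad B_h=(c_0\theta^{-6})^h,\tag{9}$$

for an absolute constant $c_0\ge1$. We also claim this bound for each decision of its plan. Both claims are trivial for $h=0$ or $n\le1$. Assume them for $h-1$. All constants in $O(\cdot)$ below are absolute.

The rungs $k'\ge k$ of a ladder cost at most

$$\sum_{k'\ge k}B_{h-1}(n2^{-k'})^{1+3\theta}(\eta2^{-k'-1})^{-\theta}\le4B_{h-1}n^{1+3\theta}\eta^{-\theta}\,2^{-k(1+2\theta)}.$$

When $n2^{-k}>1$, the right side is at least one, so it also absorbs the call that draws the successor. The reward samples cost at most $2\eta^{-2}\le2n$. Since $\sum_k(k+1)^24^{-k\theta}=O(\theta^{-3})$, BACKUP costs

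$$O(\theta^{-3})\,B_{h-1}\,n^{1+3\theta}\eta^{-\theta}.$$

Since $\sum_j(4j+1)2^{-j\theta}=O(\theta^{-2})$, EDGE costs

$$O(\theta^{-5})\,B_{h-1}\,n^{1+3\theta}\delta^{-\theta}.$$

NODE multiplies this bound by

$$32^{1+3\theta}\sum_i2^i\,2^{-i(1+3\theta)}\,4^{(i+1)\theta}=O(\theta^{-1}).$$

This proves (9) for the call itself. The next decision of the plan runs one ladder, whose cost is within the bound for the corresponding BACKUP. Later decisions follow the plan of one rung and are covered by the induction hypothesis.

Now take $\delta=n^{-1/2}$ and $\theta=(1+\ln n/H)^{-1}$. Then $n^{3\theta}\delta^{-\theta}\le e^{4H}$, and (9) gives the stated bound. ∎

## B Proofs of the Minimax Results

### B.1 A Change-of-Measure Lemma

**Lemma 4.** *Consider MDPs indexed by a random parameter $\omega$, all with the same transitions. At one fixed step the reward is Bernoulli with mean $1/2+\Delta_\omega(s,a)$, where $0\le\Delta_\omega\le1/4$. All other rewards are zero. Suppose $\mathbb E_\omega\Delta_\omega(s,a)^2\le v$ for every $(s,a)$.*

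*Let $P_\omega$ be the law of the transcript and first action of a planner making at most $N$ calls. Let $P_\circ$ be this law when $\Delta\equiv0$. If $N<1/(24v)$, then $\mathbb E_\omega\mathrm{TV}(P_\circ,P_\omega)<1/4$.*

*Proof.* For $0\le\Delta\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)=-\tfrac12\ln(1-4\Delta^2)\le3\Delta^2.$$

The law of the queries under $P_\circ$ does not depend on $\omega$. The chain rule therefore gives $\mathbb E_\omega\mathrm{KL}(P_\circ\|P_\omega)\le3Nv$. By Pinsker's and Jensen's inequalities, the mean total variation is at most $\sqrt{3Nv/2}<1/4$. ∎

### B.2 Proof of Theorem 2

View $[0,1)$ as a circle. The first action $a$ leads to the state $(b,z)$, where $b=\mathbf 1\{a\ge1/2\}$ and $z$ is uniform on the circle.

Let $\omega=(b^\star,I,J)$ consist of a uniform bit and uniformly placed arcs of lengths $m$ and $2/t$, all independent. The second action $a'$ earns a Bernoulli reward with

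$$\Delta_\omega=\frac{4\varepsilon}{m}\,\mathbf 1\{b=b^\star,\ z\in I,\ a'\in J\}\le\frac14.$$

Later steps earn nothing.

Consider the policy that first plays uniformly on the half $b^\star$. It then plays uniformly on $J$ if $z\in I$, and follows $\pi_0$ in all other situations. This policy is optimal, with value $1/2+4\varepsilon$. Its likelihood ratio is $t$ with probability $m$ and $2$ otherwise.

At every state and action,

$$\mathbb E_\omega\Delta_\omega^2\le\frac{16\varepsilon^2}{m^2}\cdot\frac12\cdot m\cdot\frac2t=\frac{16\varepsilon^2}{mt}.$$

Under $P_\circ$, the first action is independent of $b^\star$, so it lies in the wrong half with probability $1/2$. By Lemma 4, with fewer than $mt/(384\varepsilon^2)$ calls the same error has average probability above $1/4$ under $P_\omega$. Each such error costs $4\varepsilon$. ∎

### B.3 Proof of Theorem 3

**Lower bound.** Take $t\ge2$ with $\phi(t)\ge16\varepsilon$, and apply Theorem 2 with $m=\phi(t)$. The optimal policy there belongs to $\Pi_\phi$, because $\phi$ is nonincreasing. The choice $t=2$, $m=1$ also gives a member of $\Pi_\phi$, and covers the case $M_\phi(16\varepsilon)=1$.

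**Truncation.** We show that for every $\pi$ and $T\ge1$ there is a policy $\pi'$ with

$$V^{\pi'}(s_0)\ge V^\pi(s_0)-2\,\mathbb P^\pi(\Lambda>T),\qquad C^{\pi'}\le(4+8H)\,\mathbb E^\pi[\Lambda\wedge T].\tag{10}$$

Let $\Lambda_h=\ell_1\cdots\ell_h$, with $\Lambda_0=1$. Let $\tau$ be the first step with $\Lambda_\tau>2T$. The policy $\pi'$ draws actions from $\pi$ until a draw would trigger $\tau$. It discards that draw and uses $\pi_0$ from that step onward. Its conditional action laws given the history define an ordinary policy with the same trajectory law.

Condition on the history through the action at step $\tau$. The remaining ratio $\xi=\Lambda/\Lambda_\tau$ satisfies

$$\mathbb P^\pi(\xi\le1/2)=\mathbb E^{\pi_0}\big[\xi\,\mathbf 1\{\xi\le1/2\}\big]\le1/2.$$

Hence $\mathbb P^\pi(\tau\le H)\le2\,\mathbb P^\pi(\Lambda>T)$. Switching loses at most one in expected remaining return, which proves the first part of (10).

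Let $q_h$ be the conditional probability under $\pi$ that the action at step $h$ triggers $\tau$. The likelihood ratio of $\pi'$ is

$$\Lambda'=\Lambda\,\mathbf 1\{\tau>H\}+\sum_{h=1}^HZ_h,\qquad Z_h=\Lambda_{h-1}\,\mathbf 1\{\tau\ge h\}\,q_h.$$

Under $\pi_0$, the first term has second moment at most $2\,\mathbb E^\pi[\Lambda\wedge T]$. Also $0\le Z_h\le2T$ and $\mathbb E^{\pi_0}Z_h=\mathbb P^\pi(\tau=h)$. Therefore

$$\mathbb E^{\pi_0}\Big(\sum_hZ_h\Big)^2\le2TH\,\mathbb P^\pi(\tau\le H)\le4H\,\mathbb E^\pi[\Lambda\wedge T].$$

Applying $(y+z)^2\le2y^2+2z^2$ completes the proof of (10).

**Upper bound.** Put $M=M_\phi(\varepsilon/4)$ and

$$T_0=\sup\big(\{2\}\cup\{t\ge2:\phi(t)\ge\varepsilon/4\}\big),\qquad T=2T_0.$$

Then $T_0\le4M/\varepsilon$ and $\phi(T)<\varepsilon/4$. Moreover, $\phi(t)\le M/t$ for $2\le t<T_0$. So every $\pi\in\Pi_\phi$ satisfies

$$\mathbb E^\pi[\Lambda\wedge T]\le2\,\mathbb E^\pi[\Lambda\wedge T_0]\le2(2+M\ln T_0).$$

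By (10), the policy $\pi'$ loses at most $\varepsilon/2$ and has $C^{\pi'}\le\bar C:=2(4+8H)(2+M\ln T_0)$. Theorem 1 with $n=36\bar C/\varepsilon^2$ loses at most another $\varepsilon/2$ and has the stated cost. ∎

### B.4 Proof of Corollary 1

For the first row, use Theorem 1, and Theorem 2 with $t=C$ and $m=1$.

For the second row, Markov's inequality gives the profile $\phi(t)=\min\{1,(C/t)^{\alpha-1}\}$, and Theorem 3 gives the upper bound. For the lower bound, take

$$m=16\varepsilon,\qquad t=C\big((1-2^{1-\alpha})/m\big)^{1/(\alpha-1)}.$$

Then $t\ge2$ for small $\varepsilon$. Since $C\ge4$, we have $mt^{\alpha-1}+2^{\alpha-1}\le C^{\alpha-1}$, so Theorem 2 applies.

For the third row, the negative part of $\ln\Lambda$ has mean at most $1/e$ under $\pi$. This gives the profile $\phi(t)=\min\{1,(k+1)/\ln t\}$ and hence the upper bound. For the lower bound, apply Theorem 2 with $m=16\varepsilon$ and $\ln t=(k-\ln2)/m$. ∎

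## C Proofs for Section 6

### C.1 Proof of Corollary 2

**Upper bound.** Let $\pi$ be the proposal conditioned on the set

$$\{a:\ V^\star(s)-Q^\star(s,a)\le\varepsilon/(2H)\},$$

and let $p(s)$ be the proposal mass of this set. Summing the Bellman gaps along a trajectory gives $V^\pi(s_0)\ge V^\star(s_0)-\varepsilon/2$. Moreover, $C^\pi$ is the expectation under $\pi$ of the product of the $1/p(s)$ along the trajectory.

Put $w=(\varepsilon/(2HL))^{1/\beta}$. The set contains every action whose relevant component is within distance $w$ of that of a maximizer. Write $k=k(s)$. If $k=0$, then $p(s)=1$. Otherwise:

* In model (A), for $w\le1$, a box of side $w/\sqrt k$ gives $p(s)\ge(w/\sqrt k)^k$.
* In model (B), for $w\le\sigma$, a cube of side $2w/\sqrt k$ and the Gaussian density give $p(s)\ge e^{-(\rho+1)^2/2}\big(w/(2\sigma\sqrt k)\big)^k$.

In both cases $C^\pi=O(\varepsilon^{-D/\beta})$, with a constant independent of $d$. Apply Theorem 1 with $n$ equal to $36/\varepsilon^2$ times this bound.

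**Lower bound.** Let each state be the sequence of past actions. Distribute $D$ relevant coordinates among the $H$ actions, with at least one in the first action. Collect them in a vector $z\in[0,1]^D$.

Put $w=(4\varepsilon/L)^{1/\beta}$ and $K=\lfloor1/(2w)\rfloor$. Take $\varepsilon\le1/16$ small enough that $K\ge2$. Choose $z^\star$ uniformly among the centres of a grid of $K^D$ cubes of side $2w$. The final reward is Bernoulli with

$$\Delta=\big(4\varepsilon-L\|z-z^\star\|_\infty^\beta\big)_+.$$

The value $Q^\star-1/2$ is given by the same expression, restricted to the coordinates chosen so far, including those of the current action. It is therefore $\beta$-Hölder in that action with constant $L$, and depends only on its relevant coordinates.

The bumps have disjoint interiors, so $\mathbb E\Delta^2\le16\varepsilon^2K^{-D}$ everywhere. Under $P_\circ$, the first action is $4\varepsilon$-suboptimal for the random $z^\star$ with probability at least $1-1/K\ge1/2$. By Lemma 4, with fewer than $K^D/(384\varepsilon^2)$ calls this probability exceeds $1/4$ on some instance. The required number of calls is thus $\Omega(\varepsilon^{-2-D/\beta})$. ∎

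### C.2 Proof of Corollary 3

Truncate at $H=\lceil\ln(2/\varepsilon)/\ln(1/\gamma)\rceil$, which changes normalized values by at most $\varepsilon/2$. The scaled rewards satisfy Assumption 1, and (1) gives $C^\pi\le\kappa^H$.

Run CATS with $n=36\kappa^H/\varepsilon^2$, and follow $\pi_0$ after step $H$. By Theorem 1, the total loss is at most $\varepsilon$. By (9) with $\theta=1$, the cost is at most $c_0^Hn^5$, which is polynomial in $1/\varepsilon$. ∎
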